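# THE OPTIMAL GENERIC RATE OF CONVERGENCE FOR MONOTONE OR COMPACT JOINTLY CONVEX GAMES WITH LIPSCHITZ COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized Nash equilibrium problems with an arbitrary closed convex joint strategy set. Each cost function is the sum of a convex private term and a player-convex term with Lipschitz partial gradient. The game is assumed to be monotone or to have a bounded strategy set. For almost every linear perturbation of the costs that admits a normalized equilibrium, we show that the square root of the regularized Nikaido-Isoda value function is a local error bound. For the same perturbations, a randomized method almost surely reaches the accuracy $k^{-(1/2-o(1))k}$ after $k$ gradient and proximal evaluations. No semismoothness, semialgebraicity or constraint qualification is needed. If the partial gradients have Hölder derivatives, regularized best responses alone give the same rate, apart from finitely many regularization parameters. We prove that no method can improve the exponent $1/2$ on this class. For strongly monotone problems with a uniformly random perturbation, we also give a nonasymptotic bound.

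**Key Words:** Generalized Nash equilibrium problem; Regularized Nikaido-Isoda function; Error bound; Superlinear convergence; Quantitative differentiation; Oracle complexity.

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the players interact through their constraints as well as their costs; see [7] for a survey. Von Heusinger and Kanzow [8] gave a globally convergent relaxation method for a class of such games. They observed that its full-step iteration is only linearly convergent even on a very simple example, and they closed by asking when their merit function, or its square root, is an error bound.

Later work obtained error bounds and superlinear convergence from second-order structure. The results in [2, 4, 9, 12] use smooth constraint functions together with regularity conditions. Nonsmooth Newton methods rely on semismoothness [17], which holds for locally Lipschitz semialgebraic mappings [1], and semialgebraic problems are generically well behaved [5]. Quasi-Newton methods for nonsmooth equations are analyzed under differentiability conditions at the solution [11, 24]. Explicit quasi-Newton rates of the form $(C/k)^{k/2}$ are known for Lipschitz continuous Jacobians [13, 21]. A general convex constraint need not supply such structure, and already for scalar Lipschitz equations the worst-case rate is only linear [22].

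Our aim is to determine how fast a *typical* instance can be solved without any such structure.

To be precise, let player $\nu\in\{1,\dots,N\}$ control the block $x^\nu$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and minimize

$$\theta_\nu(x)=f_\nu(x)+g_\nu(x^\nu)-(v^\nu)^Tx^\nu\quad\text{s.t.}\quad x\in X.$$

The vector $v\in\mathbb R^n$, which may be read as a vector of prices, is the only datum that we perturb. The following conditions are in force for all games unless stated otherwise.

**Assumption 1.1** *(a) The set $X$ is nonempty, closed and convex, and each $g_\nu$ is finite and convex.*

*(b) Each $f_\nu$ is continuous on $\mathbb R^n$, it is convex and differentiable in $x^\nu$, and $\nabla_{x^\nu}f_\nu$ is Lipschitz on $\mathbb R^n$.*

For $\alpha>0$, the regularized Nikaido-Isoda function is

$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$

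Let $y_\alpha(x)$ be its maximizer over $y\in X$, and let $V_\alpha(x)$ be the maximal value. The fixed points of $y_\alpha$ are the *normalized Nash equilibria* [8]. We denote their set by $\mathcal S$. Put

$$G(y,x):=\big(\nabla_{x^\nu}f_\nu(y^\nu,x^{-\nu})\big)_{\nu=1}^N,\qquad F(x):=G(x,x),$$

and let $\varphi(x):=\sum_\nu g_\nu(x^\nu)$ on $X$ and $\varphi:=+\infty$ elsewhere. Then $x\in\mathcal S$ if and only if $v\in F(x)+\partial\varphi(x)$. Our global statements use one more condition.

**Assumption 1.2** *The set $X$ is bounded, or $F+\partial\varphi$ is monotone.*

Under Assumptions 1.1 and 1.2, and for almost every $v$ with $\mathcal S\ne\emptyset$, we show that accuracy $\varepsilon$ is almost surely reached within

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\tag{1}$$

evaluations of $F$ and of the proximal mapping of $\varphi$. The $o(1)$ term depends on the problem and on the run. The constant $2$ does not, and it is optimal. If $F$ has a locally Hölder derivative, evaluations of $y_\alpha$ can be used instead, for all but finitely many $\alpha$. We also obtain a generic answer to the error bound question of [8].

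The error bound comes from the classical combination of Rademacher's and Sard's theorems; compare [18] and, for monotone operators, [15]. That argument gives no rate. The rate comes from the square summability of affine approximation errors across scales, a phenomenon due to Stein and Zygmund (see [23, Chapter VIII]) and to Dorronsoro [3]. Roughly speaking, most of $k$ square summable errors are at most of order $k^{-1/2}$, so most Newton-like steps should gain this factor. The errors are controlled only in mean square, however, and we therefore randomize the evaluation points. To our knowledge, the rate (1), its optimality and its nonasymptotic form are new.

Section 2 collects the required properties of Lipschitz mappings, and Section 3 applies them to games. Section 4 contains the algorithm and its convergence theorem. Section 5 gives the nonasymptotic bound, and Section 6 the lower bound. We close with some remarks in Section 7.

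Regarding notation, $\|\cdot\|$ is the Euclidean norm or its operator norm, $|E|$ is Lebesgue measure, and $u$ is a random vector that is uniformly distributed in the unit ball. The letter $C$ denotes constants that may change from line to line. They are absolute in Lemmas 2.1 and 4.2 and in Sections 5 and 6, and may depend on the problem elsewhere.

## 2 Properties of Lipschitz Mappings

Let $q:=n/(n+1)$, so that the volumes of balls with radii $q^j$ and $q^{j+1}$ differ by a factor of at most $e$. For a locally Lipschitz mapping $R:\mathbb R^n\to\mathbb R^n$ and $j\in\mathbb Z$, define

$$\beta_j(z):=\min_{A\in\mathbb R^{n\times n}}\Big(\mathbb E\,\Big\|\frac{R(z+q^ju)-R(z)}{q^j}-Au\Big\|^2\Big)^{1/2},$$

and let $A_j(z)$ be the minimizer. If $R$ is differentiable at $z$, then $A_j(z)\to R'(z)$ as $j\to\infty$.

The next result is a variant of Dorronsoro's estimate [3], combined with the stopping argument of John and Nirenberg [14]. Estimates with polynomial dependence on $n$ also appear in [10]. We prove the form that we need.

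**Lemma 2.1** *Let $R$ be $L$-Lipschitz, let $Q$ be a cube of side $s$, and put $S(z):=\sum_{q^j\le s}\beta_j(z)^2$. Then*

$$|\{z\in Q: S(z)>Cn^6L^2t\}|\le2^{-t}|Q|\qquad\forall t\in\mathbb N.$$

**Proof.** First consider a compactly supported Lipschitz mapping $f$ in place of $R$. For $r=q^j$, use the matrix with columns $(f(z+re_a)-f(z))/r$ in the definition of $\beta_j$. For fixed $u$, the resulting error is obtained from $f$ by the Fourier multiplier

$$r^{-1}\Big(e^{ir\xi^Tu}-1-\sum_{a=1}^nu_a\big(e^{ir\xi_a}-1\big)\Big).$$

Its modulus is at most $\min\{r\|\xi\|^2,4\sqrt n/r\}$. Summing two geometric series, we see that the squares of these bounds add up to at most $Cn^{3/2}\|\xi\|^2$. Plancherel's theorem gives

$$\int\sum_{j}\beta_j(z)^2\,dz\le Cn^{3/2}\int\|f'(z)\|_F^2\,dz.\tag{2}$$

We return to $R$. Each $\beta_j$ is bounded by $L$ and is $2Lq^{-j}$-Lipschitz. For $i\ge0$, let $a_i$ be the sum of $\beta_j^2$ over the at most $n$ indices with $2^{-i-1}s<q^j\le2^{-i}s$. We claim that, with $K:=Cn^6L^2$, every dyadic subcube $Q'$ of $Q$ with side $s'=2^{-i}s$ satisfies

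$$a_i\le K,\qquad \operatorname*{osc}_{Q'}\sum_{l\le i}a_l\le K,\qquad\frac1{|Q'|}\int_{Q'}\sum_{l>i}a_l\le K.\tag{3}$$

The first two bounds follow from the stated properties of $\beta_j$. In the third, the scales $q^j\in(s'/n,s']$ contribute at most $Cn^2L^2$. For the smaller scales, subtract from $R$ its value at the center of $Q'$ and multiply by an $(n/s')$-Lipschitz cutoff. Choose the cutoff equal to one within sup-distance $s'/n$ of $Q'$ and equal to zero beyond sup-distance $2s'/n$. This does not change the relevant $\beta_j$ on $Q'$. The product is $Cn^{3/2}L$-Lipschitz, and its support has measure at most $e^4|Q'|$. Hence (2) proves (3).

Given $\lambda\ge0$, select the maximal dyadic cubes on which $\sup\sum_{l\le i}a_l>\lambda$, where $i$ is the generation of the cube. They cover $\{S>\lambda\}$. By maximality and (3), we have $\lambda-K<\sum_{l\le i}a_l\le\lambda+K$ on each of them. By Markov's inequality, the remaining sum exceeds $2K$ on at most half of each cube. Within $Q$, we thus have

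$$|\{S>\lambda+3K\}|\le\tfrac12|\{S>\lambda-K\}|.$$

Taking $\lambda=K,5K,9K,\dots$ completes the proof. □

We call a zero $z^*$ of $R$ *regular* if $R$ is differentiable at $z^*$, the matrix $R'(z^*)$ is nonsingular, and $\sum_{j\ge0}\beta_j(z^*)^2<\infty$.

**Proposition 2.2** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. For almost every $v$, all zeros of $\Phi-v$ are regular.*

**Proof.** By Rademacher's theorem and Lemma 2.1, applied after a cutoff, the points where $\Phi$ is not differentiable or the series diverges form a null set. Its image under $\Phi$ is null. By the area formula [6], the image of the set where $\Phi'$ exists and is singular is null as well. □

## 3 Generic Regularity and Error Bounds

Let $L$ be a Lipschitz constant of $G$ in each of its two arguments. Fix $\tau>0$, and let $P:=(I+\tau\partial\varphi)^{-1}$ be the proximal mapping. We use two residuals:

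$$R^{\rm nor}(z):=\Phi(z)-v,\quad\text{where }\ \Phi(z):=F(P(z))+\frac{z-P(z)}\tau,$$

$$R^\alpha(x):=x-y_\alpha(x).$$

Here $\Phi$ is Robinson's normal map [19]. It is Lipschitz and does not depend on $v$. The mapping $P$ is a bijection from the zeros of $R^{\rm nor}$ onto $\mathcal S$.

The point $y=y_\alpha(x)$ is characterized by $v-G(y,x)-\alpha(y-x)\in\partial\varphi(y)$. Since $G(\cdot,x)+\partial\varphi$ is monotone, $y_\alpha$ is Lipschitz with constant $1+L/\alpha$. Define the Lipschitz mapping

$$z(x):=y+\tau\big[v-G(y,x)-\alpha(y-x)\big],\qquad y=y_\alpha(x).\tag{4}$$

Then $P(z(x))=y$ and $R^{\rm nor}(z(x))=F(y)-G(y,x)+\alpha(x-y)$. Consequently,

$$\|R^{\rm nor}(z(x))\|\le(L+\alpha)\|R^\alpha(x)\|,\qquad x=P(z(x))+R^\alpha(x).\tag{5}$$

Moreover, strong concavity of $\Psi_\alpha(x,\cdot)$ and $\Psi_\alpha(x,x)=0$ give

$$V_\alpha(x)\ge\tfrac\alpha2\|R^\alpha(x)\|^2\qquad\forall x\in X.\tag{6}$$

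**Theorem 3.1** *For almost every $v$, the following statements hold for all $\alpha>0$:*

*(a) All zeros of $R^{\rm nor}$ are regular. For each $x^*\in\mathcal S$, we have $\|x-x^*\|\le C\sqrt{V_\alpha(x)}$ for all $x\in X$ near $x^*$.*

*(b) Suppose that Assumption 1.2 holds and $\mathcal S\neq\emptyset$. Then $\mathcal S$ is finite, and $\{\|R^{\rm nor}\|\le\varepsilon\}$ and $\{\|R^\alpha\|\le\varepsilon\}$ are bounded for small $\varepsilon>0$. Furthermore,*
$$\operatorname{dist}(x,\mathcal S)\le C\sqrt{V_\alpha(x)}$$
*for all $x\in X$ with $V_\alpha(x)$ sufficiently small, and for all $x\in X$ if $X$ is bounded.*

*(c) Suppose that $F$ has a locally Hölder continuous derivative. Then $x^*\in\mathcal S$ is a regular zero of $R^\alpha$ whenever $\alpha$ is not an eigenvalue of the partial Jacobian $G_x(x^*,x^*)$. In particular, this holds for $\alpha>L$.*

**Proof.** (a) The first claim is Proposition 2.2. Let $z^*:=z(x^*)$. Regularity gives $\|z-z^*\|\le C\|R^{\rm nor}(z)\|$ near $z^*$. Since $P$ is nonexpansive, (5) yields

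$$\|x-x^*\|\le C\|R^\alpha(x)\|\quad\text{for all }x\in\mathbb R^n\text{ near }x^*.\tag{7}$$

Now use (6).

(b) If $X$ is bounded, then $\Phi(z)-z/\tau$ is bounded, and hence so are the level sets of $\|R^{\rm nor}\|$.

Suppose instead that $T:=F+\partial\varphi$ is monotone. By Banach's fixed point theorem, $T+cI$ is onto for large $c$, so $T$ is maximal monotone. Its range is therefore nearly convex, and $T^{-1}$ is locally bounded in the interior of this range [20, Chapter 12]. Almost every point of the range is thus an interior point. For such $v$, the inclusion $\Phi(z)\in T(P(z))$ shows that $P(z)$ is bounded on $\{\|R^{\rm nor}\|\le\varepsilon\}$ for small $\varepsilon$. Then $z=P(z)+\tau[\Phi(z)-F(P(z))]$ is bounded there too.

In both cases, (5) transfers the boundedness to $R^\alpha$. Thus $\mathcal S$ is compact and discrete, hence finite. By (7) and continuity, $\operatorname{dist}(x,\mathcal S)\le C\|R^\alpha(x)\|$ holds on any given compact set. Together with (6), this proves (b).

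(c) After discarding the $\Phi$-image of another null set, we may assume that $P$ is differentiable at $z^*$ and that its approximation errors $\beta_j^P(z^*)$, $j\ge0$, are square summable. Let $G_x,G_y$ be the partial Jacobians at $(x^*,x^*)$, let $\vartheta$ be the Hölder exponent, and put $M:=\alpha I-G_x$.

Write (4) at two points $x,x'$ near $x^*$, with $y=P(z(x))$ and $y'=P(z(x'))$, and subtract. This gives $\|(M+o(1))(x-x')\|\le C\|z(x)-z(x')\|$. Since $M$ is nonsingular, $z(\cdot)$ is bi-Lipschitz near $x^*$.

Put $\xi:=x-x^*$ and $\zeta:=z(x)-z^*$. For a matrix $A$ near $P'(z^*)$, write $y_\alpha(x)-x^*=P(z^*+\zeta)-P(z^*)=A\zeta+\Delta$. Expanding (4), we obtain

$$K(A)\zeta=M\xi+O\big(\|\Delta\|+\|\xi\|^{1+\vartheta}\big),\qquad K(A):=\big(G_y+(\alpha-\tau^{-1})I\big)A+\tau^{-1}I .$$

For $A=P'(z^*)$, the remainder is $o(\|\xi\|)$. As $M$ is onto, $K(P'(z^*))$ is onto as well. For all nearby $A$, it follows that

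$$y_\alpha(x)-x^*=AK(A)^{-1}M\xi+O\big(\|\Delta\|+\|\xi\|^{1+\vartheta}\big).\tag{8}$$

In particular, $R^\alpha$ is differentiable at $x^*$. Its derivative is nonsingular by (7).

Finally, let $\xi$ be uniform in the ball of radius $q^j$, with $j$ large. By the bi-Lipschitz property, there is a fixed $j_0$ such that the law of $\zeta$ is at most $C$ times the uniform law on the ball of radius $q^{j-j_0}$. Taking for $A$ the best approximation of $P$ at that scale in (8), we get

$$\beta_j^{R^\alpha}(x^*)\le C\big(\beta^P_{j-j_0}(z^*)+q^{\vartheta j}\big).$$

The right-hand side is square summable. □

Unlike regularity, semismoothness is not generic. For instance, let $E\subset\mathbb R$ and its complement have positive measure in every interval. Then $P(z)=\int_0^z(\frac14+\frac12\mathbf 1_E)$ is the proximal mapping of a finite convex function. Its Clarke derivative is $[\frac14,\frac34]$ everywhere, so it is nowhere semismooth.

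The next example shows that the Lipschitz condition in Assumption 1.1 (b) cannot be replaced by continuity.

**Example 3.2** Let $X=\mathbb R^2$ and $\theta_\nu(x)=h(x_1-x_2)+\frac12x_\nu^2-v_\nu x_\nu$, where $h'$ is the Cantor function, extended by constants. This game is strongly monotone. At its equilibrium, $s=x_1^*-x_2^*$ solves $s+2h'(s)=v_1-v_2$. Since $h''=+\infty$ almost everywhere with respect to the Cantor measure, we have $h''(s)=+\infty$ for a set of vectors $v$ of positive measure.

Fix such a $v$ and any $c>0$. At $x^*+(t,t)$, a unilateral deviation $d$ is profitable only if $|d|\le2|t|$. For small $t$, it then gains at most $|td|-cd^2\le t^2/(4c)$. Hence $V_\alpha(x^*+(t,t))=o(t^2)$, and the error bound fails. ◊

## 4 Algorithm and Convergence

We first describe an inner procedure. As in the methods of Steffensen and Shamanskii [16], it uses a difference matrix, which it keeps for several steps. In addition, each evaluation point is moved at random by slightly more than its anticipated error.

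**Procedure 4.1** *(Input: $c_0\in\mathbb R^n$, $r>0$, $\delta\in(0,\frac12]$, an integer $\ell\ge1$)*

*(P.1) Draw independent copies $u_0,\dots,u_{\ell-1}$ of $u$. Set $r_i:=r\delta^i$ and $z_0:=c_0+ru_0$.*

*(P.2) Form the matrix $B$ with columns $\frac nr\big[R(z_0+\frac rne_a)-R(z_0)\big]$, $a=1,\dots,n$. If $B$ is singular, return $c:=c_0$.*

*(P.3) For $i=0,\dots,\ell-1$, set $z_i:=c_i+r_iu_i$ and $c_{i+1}:=z_i-B^{-1}R(z_i)$. Return $c:=c_\ell$.*

The procedure uses $\ell+n$ evaluations of $R$. Its failure probability is controlled by the approximation errors at the scales that it traverses.

**Lemma 4.2** *Let $R(z^*)=0$, $\|c_0-z^*\|\le r/n$ and $\mathcal J:=\{j: r\delta^\ell\le q^j\le6r\}$. Let $\mu>0$. Suppose that the singular values of $A_j(z^*)$ are at least $\mu/2$ for all $j\in\mathcal J$, or that $\|R(z)-R(z')\|\ge\mu\|z-z'\|$ for all $z,z'$. Then*

$$\mathbb P\Big(\|c-z^*\|>\frac{r\delta^\ell}n\Big)\le\frac{Cn^6(n+\ell)\,\ell\log(1/\delta)}{\mu^2\delta^2}\sum_{j\in\mathcal J}\beta_j(z^*)^2.\tag{9}$$

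**Proof.** We omit the argument $z^*$ and put $b:=\sum_{j\in\mathcal J}\beta_j$. The set $\mathcal J$ has at most $Cn\ell\log(1/\delta)$ elements. By the Cauchy-Schwarz inequality, it suffices to bound the probability by

$$Cn^5(n+\ell)\,b^2/(\mu\delta)^2.\tag{10}$$

We first reduce the second hypothesis to the first. For a unit vector $h$, compare the values of $R$ at $z^*+q^{j+1}u$ and at this point shifted by $q^jh/(n+1)$. The laws of both points are at most $e$ times the uniform law on the ball of radius $q^j$ around $z^*$. The triangle inequality in $L^2$ therefore gives $\|A_jh\|\ge\mu-4(n+1)\beta_j$. So either the first hypothesis holds, or $b>\mu/(8n+8)$ and (10) exceeds one for a suitable $C$.

Comparing the approximations on two consecutive balls gives

$$\big(\mathbb E\|(A_{j+1}-A_j)u\|^2\big)^{1/2}\le\beta_{j+1}+4\beta_j.$$

Let $j_i$ be the largest index with $q^{j_i}\ge(1+2/n)r_i$. Then $j_i\in\mathcal J$, $q^{j_i}\le6r_i$ and $(q^{j_i}/r_i)^n\le e^3$. Put $A:=A_{j_0}$ and $\Delta(z):=R(z)-A(z-z^*)$. Telescoping yields

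$$\mathbb E\|\Delta(z^*+q^{j_i}u)\|^2\le Cr_i^2b^2.$$

If $\|c_i-z^*\|\le r_i/n$, then the conditional law of $z_i$ is at most $e^3$ times the law of $z^*+q^{j_i}u$. The same is true, with $i=0$, for each of the $n$ additional points in (P.2).

Set $\omega:=\mu\delta/(20n^{5/2})$. By Chebyshev's inequality, the following statements hold outside an event of probability at most (10):

- $\|\Delta\|\le\omega r$ at all points used in (P.2);
- for each $i<\ell$, the bound $\|c_i-z^*\|\le r_i/n$ implies $\|\Delta(z_i)\|\le\omega r_i$.

The first statement gives $\|B-A\|\le2n^{3/2}\omega\le\mu/4$, and hence $\|B^{-1}\|\le4/\mu$. If $\|c_i-z^*\|\le r_i/n$, then $\|z_i-z^*\|\le2r_i$, and the second statement gives

$$\|c_{i+1}-z^*\|=\big\|B^{-1}\big[(B-A)(z_i-z^*)-\Delta(z_i)\big]\big\|\le\frac{20n^{3/2}\omega r_i}\mu=\frac{r_{i+1}}n.$$

Induction completes the proof. □

For globalization we use an *auxiliary sequence* $\{w^m\}$. By this we mean a sequence with $\inf_m\|R(w^m)\|=0$ whose terms cost a bounded number of evaluations each. It may converge arbitrarily slowly; see Remark 4.6.

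**Algorithm 4.3** *(Randomized chord method)*

*(S.0) Choose $z^1\in\mathbb R^n$, and set $m:=1$.*

*(S.1) Set $\rho_m:=\|R(z^m)\|$. If $\rho_m=0$, stop.*

*(S.2) Compute $c$ by Procedure 4.1 with $c_0:=z^m$ and*
$$\ell:=\lceil\log(m+2)\rceil,\qquad\delta:=\min\{\tfrac14,\ \ell^4/\sqrt m\},\qquad r:=\min\{\ell\rho_m,\sqrt{\rho_m}\}.$$

*(S.3) Let $z^{m+1}$ be a point with smallest residual norm among $z^m$, $c$ and $w^m$.*

*(S.4) Set $m\leftarrow m+1$, and go to (S.1).*

Let $\hat z^k$ be the current iterate after $k$ evaluations, or the final iterate if the algorithm has stopped.

**Theorem 4.4** *Let $R$ be locally Lipschitz with only regular zeros, and let $\{\|R\|\le\varepsilon\}$ be bounded for some $\varepsilon>0$. Then, with any auxiliary sequence, Algorithm 4.3 almost surely satisfies*

$$\limsup_{k\to\infty}\frac{\log\operatorname{dist}(\hat z^k,R^{-1}(0))}{k\log k}\le-\frac12 .$$

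**Proof.** We only need to consider runs that do not stop. By (S.3), $\rho_m\downarrow0$. The zero set is nonempty and finite, and $\operatorname{dist}(z,R^{-1}(0))\le C\|R(z)\|$ whenever the residual is small. Let $z^*$ denote a zero nearest to $z^m$.

Call iteration $m$ *local* if $m\ge m_0$ and $\rho_m\le\bar\rho$, where $m_0$ is a large and $\bar\rho$ a small deterministic constant. All but finitely many iterations are local. By the choice of these constants, $r$ is as small and $r/\rho_m$ is as large as we wish in local iterations. Hence $\|z^m-z^*\|\le r/n$. Since $A_j(z^*)\to R'(z^*)$, Lemma 4.2 applies with a fixed $\mu>0$.

We first show that every local iteration halves the residual. By differentiability at $z^*$, the matrix $B$ is as close to $R'(z^*)$ as we wish, whatever the value of $u_0$. Hence $\|z_i-z^*\|\le2r$ implies $\|c_{i+1}-z^*\|\le\frac18\|z_i-z^*\|$. Since $\delta\le\frac14$, induction gives $\|c_i-z^*\|\le4^{-i}r$. Therefore

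$$\rho_{m+1}\le C4^{-\ell}\ell\rho_m\le\rho_m/2.\tag{11}$$

Call an iteration *bad* if it is local and the event in (9) occurs. Let $p_m$ be the conditional probability of this, given the past. Consider the local iterations with $M\le m<2M$, where $M$ is large. By (9),

$$p_m\le\frac{CM}{\log^5M}\sum_{j\in\mathcal J}\beta_j(z^*)^2.$$

An index $j$ belongs to $\mathcal J$ only if $q^j/(6\ell)\le\rho_m\le q^j\delta^{-\ell}$. By (11), this happens for at most $C\log^2M$ of these iterations. There are finitely many zeros, and each has square summable $\beta_j$. It follows that

$$\sum_{M\le m<2M}p_m\le\frac{CM}{\log^3M}.$$

Summing over the powers of two, we obtain $\mathbb E\sum_{m\text{ bad}}1/m<\infty$. By Kronecker's lemma, the bad iterations almost surely have density zero.

Every other local iteration satisfies $\rho_{m+1}\le C\ell\delta^\ell\rho_m$, that is,

$$\log(\rho_{m+1}/\rho_m)\le-\big(\tfrac12-o(1)\big)\log^2m.$$

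As $\rho_m$ never increases, we get $\log\rho_m\le-(\frac12-o(1))m\log^2m$. The first $m$ iterations use $k=(1+o(1))m\log m$ evaluations, so $k\log k=(1+o(1))m\log^2m$. This proves the theorem. □

We now come to the main convergence result for games.

**Theorem 4.5** *Let Assumptions 1.1 and 1.2 hold. For almost every $v$ with $\mathcal S\neq\emptyset$, every starting point and every auxiliary sequence, we almost surely have*

$$\operatorname{dist}(x^k,\mathcal S)\le k^{-(1/2-o(1))k}$$

*in each of the following cases:*

*(a) Algorithm 4.3 is applied to $R^{\rm nor}$, and $x^k:=P(\hat z^k)$.*

*(b) The mapping $F$ has a locally Hölder derivative, $\alpha$ lies outside a finite subset of $(0,L]$ that depends on the perturbed game, Algorithm 4.3 is applied to $R^\alpha$, and $x^k:=y_\alpha(\hat z^k)$.*

**Proof.** Theorem 3.1 verifies the assumptions of Theorem 4.4. The mappings $P$ and $y_\alpha$ are Lipschitz and send the respective zero sets to $\mathcal S$. □

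The points $x^k$ are feasible, and inverting the rate gives (1).

**Remark 4.6** If $\mathcal S\ne\emptyset$, any dense sequence is an auxiliary sequence. There are two more practical choices.

(a) Under Assumption 3.1 or 5.1 of [8], every accumulation point of the relaxation method of that paper lies in $\mathcal S$ [8, Theorems 4.4 and 5.4]. For bounded $X$, the points at which that method evaluates $y_\alpha$ thus form an auxiliary sequence for $R^\alpha$.

(b) If $F+\partial\varphi$ is monotone and $\tau<1/(2L)$, one can use Tseng's method [25]:
$$w^m:=\bar x^m-\tau(F(\bar x^m)-v),\qquad\bar x^{m+1}:=\bar x^m-\tau R^{\rm nor}(w^m).$$
For $x^*\in\mathcal S$, monotonicity gives
$$\|\bar x^{m+1}-x^*\|^2\le\|\bar x^m-x^*\|^2-(1-4\tau^2L^2)\|\bar x^m-P(w^m)\|^2.$$
Hence $\bar x^m-P(w^m)\to0$, and so $R^{\rm nor}(w^m)\to0$.

## 5 Nonasymptotic Analysis

Theorem 4.5 does not say when the fast rate sets in. For strongly monotone problems, the expected additional cost is polynomial in the dimension and the condition number, and logarithmic in the inverse size of the perturbation.

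**Theorem 5.1** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $\mu$-strongly monotone and $L$-Lipschitz, and put $\kappa:=L/\mu$. Let $v$ be uniform in a ball of radius $\sigma$. Let $z^0$ and $\rho_0\ge\sigma$ satisfy $\|\Phi(z^0)-v\|\le\rho_0$ for all $v$ in this ball. Let $\eta\in(0,1)$ and $\Lambda:=\log(1/\varepsilon)\ge3$.*

*Then a randomized method that knows $\mu,L,\eta,\varepsilon,\rho_0$ finds a point with $\|\Phi(z)-v\|\le\varepsilon\rho_0$ using, in expectation, at most*

$$(2+\eta)\frac\Lambda{\log\Lambda}+(2n\kappa)^{C_\eta}\Big(1+\log\frac{\rho_0}\sigma\Big)$$

*evaluations of $\Phi$. Here $C_\eta$ depends only on $\eta$.*

**Proof.** Put $R:=\Phi-v$, $\eta':=\eta/20$ and

$$\delta:=\min\{\tfrac12,\Lambda^{-(1-\eta')/2}\},\qquad\ell:=\lceil(n+1+2\kappa)/\eta'\rceil.$$

Then $\kappa\delta^\ell\le\delta^{(1-\eta')\ell}\le\frac12$. At a point $z$ with residual norm $\rho$, run Procedure 4.1 with $c_0:=z$ and $r:=n\rho/\mu$. Accept the output if $\|R(c)\|\le\kappa\delta^\ell\rho$. Otherwise, halve the residual by $O(\kappa^2)$ steps $z\leftarrow z-\mu L^{-2}R(z)$. This is possible because the iteration is a contraction with factor $\sqrt{1-\kappa^{-2}}$.

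An accepted run costs at most $(1+\eta')\ell$ evaluations and lowers $\log\rho$ by at least $\frac12(1-\eta')^2\ell\log\Lambda$. All accepted runs together therefore cost at most $(2+\eta/2)\Lambda/\log\Lambda+2\ell$.

To count the rejected runs, note that the zero $z^*$ lies in a fixed cube $Q$ of side $s:=2\sigma/\mu$. A ball of radius $\sigma$ contains a cube of side $2\sigma/\sqrt n$, and $|\Phi(E)|\le L^n|E|$. Thus

$$\mathbb P(z^*\in E)\le(\kappa\sqrt n)^n|E|/|Q|$$

for measurable $E\subseteq Q$. Integrating the tail bound of Lemma 2.1 gives

$$\mathbb E\,S(z^*)\le Cn^7L^2\log(2n\kappa).\tag{12}$$

The residual is at least halved between consecutive runs. So at most $1+\log_2(3n\rho_0/\sigma)$ runs have $6r>s$, and each index $j$ occurs in $\mathcal J$ for at most $C\ell\log(1/\delta)$ runs. Lemma 4.2 applies under its second hypothesis, and a rejection implies the event in (9). We apply (9) conditionally on $v$ and the past, sum over the runs with $6r\le s$, and use (12). The expected cost of all rejections is then at most

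$$D\Lambda^{1-\eta'}\log^2\Lambda+D\big(1+\log(\rho_0/\sigma)\big),\qquad D:=(2n\kappa/\eta)^C.$$

The first term is at most $(\eta/2)\Lambda/\log\Lambda$ unless $\Lambda\le(2n\kappa)^{C_\eta}$. In the latter case it is absorbed by enlarging $C_\eta$. □

The theorem applies directly to the minimization of a strongly convex function with Lipschitz gradient and a random linear term. It also applies to games in which $F$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz. Indeed, for $\tau=\mu_F/L_F^2$, the mapping $I-\tau\Phi=(I-\tau F)\circ P$ is a contraction with factor at most $1-\mu_F^2/(2L_F^2)$. The normal map is therefore strongly monotone with $\kappa\le4L_F^2/\mu_F^2$.

## 6 Optimality of the Rate

Consider the two-player games with $X=\mathbb R^2$ and

$$\theta_1(x)=g(x_1)+\tfrac12(x_1-x_2)^2-v_1x_1,\qquad\theta_2(x)=\tfrac12(x_1-x_2)^2-v_2x_2,\tag{13}$$

where the difference quotients of $g'$ lie in $[\frac23,2]$. These are strongly monotone potential games. With $g_1(x_1):=g(x_1)+\frac12x_1^2$ and $g_2:=0$, the functions $f_\nu$ are quadratic, so both parts of Theorem 4.5 apply.

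A *method* knows $v$ but not $g$. With each query it obtains one of the following, at arguments of its choice:

- the response $y_\alpha(x)$, for any $\alpha\ge0$;
- the values $P(z)$ and $\Phi(z)$, for any $\tau>0$;
- the costs and their gradients at $x$.

After $k$ queries, it outputs a point $x^k$. Its decisions may be randomized and are only required to be measurable.

**Theorem 6.1** *For every method, there are a game of the form (13) and a set of vectors $v$ of positive measure for which, almost surely,*

$$\liminf_{k\to\infty}\frac{\log\|x^k-x^*\|}{k\log k}\ge-\frac12 .$$

**Proof.** We construct the inverse of $g'$ at random. For $j\ge1$, let

$$\gamma_j:=\frac{\gamma}{\sqrt j\,\log(j+1)},\qquad h_1:=1,\qquad h_{j+1}:=\frac{h_j}{4\lceil\sqrt j\log^4(j+1)\rceil},$$

where $\gamma>0$ is chosen so that $\sum_j\gamma_j^2=1/32$. Note that $\log(1/h_j)=(\frac12+o(1))j\log j$.

The *cells* of level $j$ partition $[0,1)$ into half-open intervals of length $h_j$. Let $\psi$ be the continuous $1$-periodic function with $\psi(0)=0$ and slopes $1,-1,-1,1$ on the four quarters of $[0,1]$. It has mean zero. Take independent variables $\xi_I$, uniform in $[-1,1]$, and for a cell $I$ of level $j$ put

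$$b_I(w):=\gamma_jh_j\,\xi_I\,\psi(w/h_j)\,\mathbf 1_I(w).$$

Let $s_j$ be the sum of the right derivatives of the $b_I$ over all levels up to $j$. It is constant on cells of level $j+1$. Call a cell of level $j$ *retained* if $|s_i|\le\frac14$ on it for all $i<j$, and define

$$H(w):=w+\sum_{I\text{ retained}}b_I(w),\qquad H^\circ(w):=w+\sum_{I}b_I(w).$$

Both series converge uniformly. Since $\gamma_j\le\frac14$, the difference quotients of $H$ lie in $[\frac12,\frac32]$.

Let $\Omega$ be the set of $w\in[0,1)$ all of whose cells are retained. On $\Omega$ we have $H=H^\circ$. For fixed coefficients, $(s_j)$ is a martingale under Lebesgue measure. Kolmogorov's maximal inequality therefore gives $|\Omega|\ge1-16\sum_j\gamma_j^2=\frac12$.

Let $\Gamma(w):=\int_0^wH$, and let $g$ be the convex conjugate of $\Gamma$. Then $g'=H^{-1}$ and $g(H(w))=wH(w)-\Gamma(w)$. The equilibrium satisfies $x_1^*=H(w^*)$, where $w^*:=v_1+v_2$. We take $(w^*,v_2)$ uniform in $[0,1)^2$, independently of everything else.

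Every permitted query can be answered by one query of the following form: given $c\in\mathbb R$ and $\lambda\in[0,1]$, return the solution $w$ of

$$H(w)+\lambda w=c$$

together with $\Gamma(w)$. The three types correspond to $\lambda=1/(1+\alpha)$, $\lambda=\tau/(1+\tau)$ and $\lambda=0$.

Let $I_j$ be the cell of level $j$ containing $w^*$. Let $n_j\in\mathbb N\cup\{\infty\}$ be the index of the first query whose answer $w$ lies in $I_j$. Changing $\xi_{I_j}$ alters neither $H$ nor $\Gamma$ outside the interior of $I_j$. Hence $n_j$, the arguments of the first $n_j$ queries, and the outputs $x^k$ with $k<n_j$ do not depend on $\xi_{I_j}$.

Conditionally on all other variables, $H^\circ(w^*)$ is uniform on an interval of length $2\gamma_jh_j|\psi(w^*/h_j)|$. Also, $|\psi(w^*/h_j)|$ is uniform in $[0,\frac14]$. Every quantity $a$ that does not depend on $\xi_{I_j}$ therefore satisfies

$$\mathbb P\big(|a-H^\circ(w^*)|\le t\gamma_jh_j\big)\le\mathbb E\min\Big\{1,\frac t{|\psi(w^*/h_j)|}\Big\}\le Ct^{2/3}.\tag{14}$$

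Suppose that $w^*\in\Omega$ and $n_{j+1}=n_j<\infty$. Then query $n_j$ satisfies $|c-\lambda w^*-H^\circ(w^*)|\le3h_{j+1}$. By (14), this has probability at most $C/\log^2(j+1)$. Since $\sum_j1/(j\log^2(j+1))<\infty$, Kronecker's lemma shows that such indices $j$ almost surely have density zero. The sequence $(n_j)$ is nondecreasing, so

$$n_j\ge j-o(j)\quad\text{almost surely on }\{w^*\in\Omega\}.\tag{15}$$

Next apply (14) with $t=j^{-4}$ to the outputs $x_1^k$ with $k\le j$ and $k<n_j$. The union of these events has probability at most $Cj^{-5/3}$. By the Borel-Cantelli lemma, almost surely, for all large $j$ and all such $k$,

$$|x_1^k-H^\circ(w^*)|>j^{-4}\gamma_jh_j=\exp\big(-(\tfrac12+o(1))j\log j\big).$$

For any $\eta>0$ and large $k$, (15) allows the choice $j=\lceil(1+\eta)k\rceil$. Letting $\eta\downarrow0$ proves the asserted inequality almost surely on $\{w^*\in\Omega\}$.

By Fubini's theorem, we can fix the coefficients so that the inequality holds, almost surely with respect to the method's random choices, for almost every $(w^*,v_2)\in\Omega\times[0,1)$. The corresponding set of vectors $v$ has measure at least $\frac12$. □

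## 7 Final Remarks

For monotone or compact games satisfying Assumption 1.1, Theorems 4.5 and 6.1 identify $k^{-(1/2+o(1))k}$ as the best rate that can be guaranteed for almost every solvable linear perturbation. By Proposition 2.2 and Theorem 4.4, the upper bound also covers every proper locally Lipschitz system $\Phi(z)=v$ in $\mathbb R^n$, for almost every $v$ in the range of $\Phi$.

These results do not decide whether a prescribed $v$ is exceptional, and they give no rate for the unmodified relaxation method of [8]. They assume exact evaluations, and the parameters were chosen for the proofs rather than for computation. It remains open whether a classical quasi-Newton update without random displacements attains the exponent $1/2$.
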